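# Probability–Revealing Samples at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability–revealing sample is a draw from a distribution on $[n]$ together with its probability, reported up to a factor of $1+\eta$. Onak and Sun showed that $O(\max\{\sqrt n/\epsilon,1/\epsilon^2\})$ such samples suffice to test two distributions for equality and to estimate their total variation distance, provided that $\eta\le\epsilon/3$.

We remove the restriction on the noise. For distance estimation, we determine the optimal error up to a universal constant for every $n\ge3$, every sample size, and every $\eta\ge0$. The sample complexity is $\Theta(\sqrt n/\epsilon)$ for $\eta\le\epsilon/3$. It is of order $n^{1-\Theta(\epsilon/\eta)}/(\epsilon^2\log n)$ once $\eta$ exceeds a constant multiple of $\epsilon$.

Equality testing behaves differently. It requires $\Omega(n^{2/3})$ samples as soon as $\eta$ exceeds a constant multiple of $\epsilon$. This is the same dependence on $n$ as when no probabilities are revealed.

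## 1 INTRODUCTION

Comparing two unknown distributions on $[n]$ from ordinary samples is expensive. At constant accuracy, testing equality takes $\Theta(n^{2/3})$ samples [5], and estimating the distance takes $\Theta(n/\log n)$ [13, 9]. Onak and Sun [10] showed that both costs drop to $\Theta(\sqrt n)$ if each sample arrives with its probability. Their algorithm needs these probabilities to be more accurate than the answer it computes. We ask how useful they are when they are less accurate.

**Probability–Revealing Samples.** Let $\alpha=1+\eta\ge1$. Following [10], an *$\alpha$-PR-sample* from $\mathcal D$ is a pair $(x,p)$, where $x$ is drawn from $\mathcal D$ and the *report* $p$ satisfies $\mathcal D[x]/\alpha\le p\le\alpha\mathcal D[x]$. The samples are *exact* if $\eta=0$. The algorithm knows $n$ and $\eta$.

In our upper bounds, each draw is independent of the past, and its report may be chosen adversarially from the draw and the entire past. This includes the independent PR-samples of [10]. In our lower bounds, each distribution has one fixed report for each element.

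**Problems.** We study three problems from [10], each with success probability $2/3$.

- **Distance between Unknown Distributions:** Estimate $d_{\rm TV}(\mathcal D_1,\mathcal D_2)$ within $\pm\epsilon$.
- **Equality Testing:** Distinguish $\mathcal D_1=\mathcal D_2$ from $d_{\rm TV}(\mathcal D_1,\mathcal D_2)>\epsilon$.
- **Distance to a Known Distribution:** Estimate $d_{\rm TV}(\mathcal D_1,\mathcal D_2)$ within $\pm\epsilon$ when $\mathcal D_2$ is given explicitly.

The *optimal error* is the infimum of the values $\epsilon$ attainable on all inputs with $m$ samples from each unknown distribution. Put $L=\ln n$ and
$$\Psi(m)=\frac{\eta}{L}\ln\left(1+\frac1\eta\sqrt{\frac{nL}{m}}\right),$$
with $\Psi=0$ for $\eta=0$. All constants in this paper are universal. Our main result is the following.

**Theorem 1.1** (Complexity of Distance between Unknown Distributions). *For all $n\ge3$, $m\ge1$, and $\eta\ge0$, the optimal error with $(1+\eta)$-PR-samples is*
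$$\Theta\left(\min\left\{1,\ \frac{\sqrt n}{m}+\min\{\eta,\Psi(m)\}\right\}\right).$$
*Moreover, there are constants $c,C>0$ such that for $\epsilon\le c$, the sample complexity is*
$$\Theta\left(\frac{\sqrt n}{\epsilon}\right)\ \text{ if }\eta\le\epsilon/3,\qquad \Theta\left(\frac{n^{1-\Theta(\epsilon/\eta)}}{\epsilon^2\log n}\right)\ \text{ if }\eta\ge C\epsilon.$$

Thus, at fixed $\epsilon$, reports within any constant factor save a power of $n$. The saving shrinks to a constant factor when $\eta$ reaches order $\epsilon\log n$.

**Theorem 1.2** (Complexity of Equality Testing). *Let $n\ge3$ and $\epsilon<1/2$. If $\eta\le\epsilon/3$, the sample complexity is $\Theta(\sqrt n/\epsilon)$. There is a constant $C$ such that if $\bar\eta=\min\{\eta,1/2\}\ge C\epsilon$, the sample complexity is*
$$\Omega\left(\frac{\sqrt n}{\epsilon^2}+\left(\frac{\bar\eta}{\log(1/\bar\eta)}\right)^{2/3}\frac{n^{2/3}}{\epsilon^{4/3}}\right).\tag{1}$$

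The bound (1) is always $\Omega(n^{2/3})$. For fixed $\eta>0$, it matches in both $n$ and $\epsilon$ the tester of [5], which uses no reports.

**Theorem 1.3** (Complexity of Distance to a Known Distribution). *For all $n\ge3$, $m\ge1$, and $\eta\ge0$, the optimal error is*
$$\Theta\left(\min\left\{1,\ \frac{\sqrt{\min\{n,m\}}}{m}+\min\{\eta,\Psi(m)\}\right\}\right).$$

We do not determine the constant in the exponent in Theorem 1.1, or the location of the transition in the window $\epsilon/3<\eta<C\epsilon$. For $\eta\to0$, a factor of up to $(\log(1/\eta)/\eta)^{2/3}$ remains between (1) and the upper bound of [5].

**Comparison to other models and related works.** Theorems 1.1 and 1.2 strengthen Theorem 1.3 of [10]; see Table 1. Even for $\eta\le\epsilon/3$, they remove the $1/\epsilon^2$ term from its upper bound and the condition $n=\omega(\epsilon^{-10})$ from its lower bound. As $\eta\to\infty$, $\Psi(m)$ tends to $\sqrt{n/(m\ln n)}$. This is the rate for ordinary samples found by Valiant and Valiant [13] and by Jiao, Han, and Weissman [9].

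Table 1: Sample Complexity for Two Unknown Distributions

| Model | Equality Testing | Distance |
|---|---|---|
| Ordinary samples [5, 13, 9] | $\Theta\big(\frac{\sqrt n}{\epsilon^2}+\frac{n^{2/3}}{\epsilon^{4/3}}\big)$ | $\Theta\big(\frac{n}{\epsilon^2\log n}\big)$ for $\epsilon\ge n^{-O(1)}$ |
| $\eta\le\epsilon/3$ [10] | $O\big(\frac{\sqrt n}{\epsilon}+\frac1{\epsilon^2}\big)$, tight for $n=\omega(\epsilon^{-10})$ | same |
| $\eta\le\epsilon/3$ [here] | $\Theta(\sqrt n/\epsilon)$ | $\Theta(\sqrt n/\epsilon)$ |
| $\eta\ge C\epsilon$ [here] | lower bound (1) | $\Theta\big(\frac{n^{1-\Theta(\epsilon/\eta)}}{\epsilon^2\log n}\big)$ |

The closest work on coarse reports is by Eden et al. [7]. They show that constant-factor predictions reduce the cost of estimating the support size to roughly $n^{1-\Theta(1/\log(1/\epsilon))}$. Several other models give information about elements that have not been sampled. These include probability queries [4], a fully specified predicted distribution [1], and unbiased noisy queries to autoregressive models [12].

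**Techniques.** For small noise, we use a Horvitz–Thompson estimator [8]. For large noise, we start from the estimator of [10], which gives each collision at $x$ the weight $1/\max\{\mathcal D_1[x],\mathcal D_2[x]\}$. We replace this weight by an unbiased estimate of an approximating polynomial. The matching lower bound uses two priors with equal moments.

Polynomial approximation and its dual, moment matching, are established methods [2, 13, 15, 3]. We take from [9] the idea of approximating on a data-dependent region, and from [7] the idea of narrowing the region with a prediction. The new ingredients are one estimator and one pair of priors that remain optimal for regions of every width.

For equality testing, we hide a difference among light elements in the sampling noise of heavy elements, as in [14, 5]. The obstacle is that reports tell light and heavy elements apart. A difference between the distributions appears as an excess of collisions within a distribution over collisions across distributions. We show that elements with two slightly different reports can pass this excess from one report value to the next. A ladder of such elements carries it up to the heavy ones. The construction uses the fact that equal distributions need not have equal reports.

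## 2 APPLICATIONS

### 2.1 Rounded Frequencies

Suppose that each record in a data set stores the frequency of its label as a floating-point number with $b$ mantissa bits. A random record is then a $(1+2^{-b})$-PR-sample. The guarantee of [10] needs $2^{-b}\le\epsilon/3$. For $2^{-b}\ge C\epsilon$, Theorem 1.1 estimates the distance between two such data sets from $O(n^{1-\Omega(2^b\epsilon)}/(\epsilon^2\log n))$ records. At fixed $\epsilon$, storing the binary exponent alone saves a power of $n$.

### 2.2 Nearly Flat Distributions

Suppose that all nonzero probabilities lie within a factor of $1+\eta$ of one known value. Ordinary samples are then PR-samples, with that value as the report. The hard instances of Lemma 4.6 satisfy this promise. Hence the bound in Theorem 1.1 for $\eta\ge C\epsilon$ is also the complexity of this promise problem with ordinary samples.

## 3 PRELIMINARIES

We write $f\lesssim g$ for $f=O(g)$ and $f\asymp g$ for $f=\Theta(g)$. Let
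$$\psi=\sum_x\min\{\mathcal D_1[x],\mathcal D_2[x]\}=1-d_{\rm TV}(\mathcal D_1,\mathcal D_2).$$

A *batch of rate $m$* consists of $\mathrm{Poi}(m)$ samples from each distribution. Put $a_x=m\mathcal D_1[x]$ and $b_x=m\mathcal D_2[x]$. The counts $X_x\sim\mathrm{Poi}(a_x)$ and $Y_x\sim\mathrm{Poi}(b_x)$ in a batch are all independent. We call $x$ *matched* if $X_x,Y_x\ge1$. For a matched $x$, let $r_x$ and $s_x$ be $m$ times its first reports from $\mathcal D_1$ and $\mathcal D_2$.

Our algorithms use at most two batches and succeed with probability $0.9$. To respect a fixed budget $m$, we run them at rate $m/200$. By Markov's inequality, the budget is exceeded with probability at most $0.02$. The error bounds change by constant factors, since $\Psi(m)\le\Psi(m/200)\le\sqrt{200}\,\Psi(m)$.

We use three known results. The first follows from the Chernoff bound and the inequality $z\ln(z/a)-z+a\ge(\sqrt z-\sqrt a)^2$.

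**Theorem 3.1** (Poisson tails). *If $X\sim\mathrm{Poi}(a)$, then $\Pr[|\sqrt X-\sqrt a|>t]\le2e^{-t^2}$ for all $t>0$.*

**Theorem 3.2** (Markov's and Bernstein's polynomial inequalities; see [6]). *Let $P$ be a complex polynomial of degree at most $k$ with $|P|\le1$ on $[0,1]$. Then $|P'|\le2k^2$ on $[0,1]$, and $|P|\le(3+\sqrt8)^k\le6^k$ on the complex unit disk.*

**Theorem 3.3** (Paninski [11]). *Let $N$ be even and $0<\delta\le1/2$. Distinguishing the uniform distribution on $[N]$ from the distributions with all probabilities in $\{(1\pm\delta)/N\}$ requires $\Omega(\sqrt N/\delta^2)$ ordinary samples.*

For lower bounds, an *instance* is a finite list of elements, each with weights $a_x,b_x\ge0$ and two reports. Let $A=\sum_xa_x$ and $B=\sum_xb_x$. The instance represents the distributions $(a_x/A)_x$ and $(b_x/B)_x$. It is *valid* if it has at most $n$ elements, $A,B\ge10m$, and the reports are correct within a factor of $\alpha$.

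Draw independent counts $X_x\sim\mathrm{Poi}(a_x)$ and $Y_x\sim\mathrm{Poi}(b_x)$. The *signature* of $x$ consists of $(X_x,Y_x)$, its first report if $X_x\ge1$, and its second report if $Y_x\ge1$. The *view* is the multiset of signatures with $X_x+Y_x\ge1$.

**Lemma 3.4.** *Let $E_0,E_1$ be disjoint sets of reals. For $\iota\in\{0,1\}$, consider a random instance that, with probability at least $0.95$, is valid and has distance in $E_\iota$. If the laws of the two views are at total variation distance at most $0.1$, then no algorithm with $m$ samples distinguishes distance in $E_0$ from distance in $E_1$. If the second distribution is always uniform on $[n]$, this holds even when it is known.*

*Proof.* Given a view, assign distinct random labels from $[n]$ to its elements and put their occurrences in random order. For a valid instance, this gives $\mathrm{Poi}(A)$ and $\mathrm{Poi}(B)$ PR-samples from a randomly relabeled copy. Each of the two sample sizes is below $m$ with probability at most $2^{m-1}e^{-5m}<0.007$. A correct algorithm would therefore identify $\iota$ with probability at least $2/3-0.05-0.014>0.6$ in both cases. The views would then be at distance more than $0.2$. □

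## 4 DISTANCE BETWEEN UNKNOWN DISTRIBUTIONS

This section proves Theorem 1.1. Lemmas 4.1 and 4.3 give the upper bound, and Lemmas 4.4 and 4.6 give the lower bound.

### 4.1 Upper Bound

Let $\phi(a)=1-e^{-a}$ and $H(a,b)=\min\{a,b\}/(\phi(a)\phi(b))$.

> **Algorithm 1:** Distance estimation for small noise
>
> 1. Draw a batch of rate $m$.
> 2. Let $T=\sum_{x\text{ matched}}H(r_x,s_x)$.
> 3. **return** $1-T/m$

**Lemma 4.1.** *With probability at least $0.9$, the error of Algorithm 1 is at most $\eta+5\alpha\sqrt n/m$.*

*Proof.* Let $T_\star=\sum_{x\text{ matched}}H(a_x,b_x)$. Elements are matched independently with probabilities $\phi(a_x)\phi(b_x)$, so $\mathbb E T_\star=m\psi$. An element with $0<a\le b$ contributes variance
$$a^2\left(\frac1{\phi(a)\phi(b)}-1\right)\le\frac{2a^2e^{-a}}{\phi(a)^2}=2\left(\frac{a/2}{\sinh(a/2)}\right)^2\le2.$$
The case $b\le a$ is symmetric. By Chebyshev's inequality, $|T_\star-m\psi|\le5\sqrt n$ with probability at least $0.9$.

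The function $\kappa(a)=a/(e^a-1)$ decreases from $1$ to $0$. For $a\le b$, the gradient of $\ln H$ with respect to $(\ln a,\ln b)$ is $(1-\kappa(a),-\kappa(b))$, which has $\ell_1$ norm at most $1$. By symmetry and continuity, $H(r_x,s_x)$ is within a factor of $\alpha$ of $H(a_x,b_x)$. Hence $|T-T_\star|\le\eta T_\star\le\eta(m+5\sqrt n)$. □

For large noise, we estimate $1/\max\{a,b\}$ given a square that contains $(a,b)$. Let $\xi(\tau)=\sqrt\tau\ln(e^2+L/\tau)$, with $\xi(0)=0$. Differentiation shows that $\xi$ is increasing, and $\xi(C\tau)\le\sqrt C\,\xi(\tau)$ for $C\ge1$.

**Lemma 4.2.** *For every square $Q=[a_0,a_0+w]\times[b_0,b_0+w]\subset[0,\infty)^2$, there is a function $G_Q$ with the following property. Let $(a,b)\in Q$, $M=\max\{a,b\}>0$, and $\tau=w^2/\max\{w,M\}$. For independent $X\sim\mathrm{Poi}(a)$ and $Y\sim\mathrm{Poi}(b)$, the variable $G=G_Q(X,Y)$ satisfies*
$$\left|\mathbb EG-\frac1M\right|\lesssim\frac{\xi(\tau)}{LM^{3/2}},\qquad \operatorname{Var}G\lesssim\frac{\sqrt n\,L^4}{M^2}\min\left\{1,\frac\tau M\right\}.$$

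*Proof.* If $w=0$, take the constant $1/\max\{a_0,b_0\}$. Otherwise, set
$$\sigma=\frac{w^2}{\max\{a_0,b_0\}+w},\qquad \ell=1+\left\lfloor\frac{L}{16\ln(144(1+L/\sigma))}\right\rfloor,\qquad k=4(\ell-1).$$
These depend only on $Q$ and $n$. We have $k\le L$, $\ell\le2L$, and $\sigma\ge w^2/(M+w)\ge\tau/2$. Therefore
$$\big(144(1+k/\sigma)\big)^k\le n^{1/4},\qquad \frac1\ell\lesssim\frac{\ln(e^2+L/\tau)}{L}.\tag{2}$$

*The polynomial.* The Jackson kernel
$$K(z)=\left(\frac{\sin(\ell z/2)}{\ell\sin(z/2)}\right)^8$$
is an even trigonometric polynomial of degree $k$. Write $a=a_0+w\sin^2(\theta/2)$. Choose $\theta'$ among the $4\ell$ angles $2\pi j/(4\ell)$ with probability proportional to $K(\theta'-\theta)$. Put $a'=a_0+w\sin^2(\theta'/2)$.

Since $4\ell>k$, the normalizing sum does not depend on $\theta$, so it is at least $K(0)=1$. The probability of each value of $a'$ is an even trigonometric polynomial in $\theta$ of degree at most $k$. It is therefore a polynomial in $a$ of degree at most $k$.

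Let $z\in[-\pi,\pi]$ equal $\theta'-\theta$ modulo $2\pi$. We have $K(z)\le\min\{1,(\pi/|\ell z|)^8\}$, and the possible values of $\ell z$ are spaced $\pi/2$ apart. Hence $\mathbb E|\ell z|^i\lesssim1$ for $0\le i\le6$.

Put $h=w/\ell^2$ and $\Delta=\sqrt{h\min\{w,M\}}=\sqrt{M\tau}/\ell$. Since $a-a_0\le\min\{w,M\}$, Taylor's theorem gives
$$|a'-a|\le\sqrt{w(a-a_0)}\,|z|+wz^2\le\Delta|\ell z|+h(\ell z)^2.\tag{3}$$
Generate $b'$ from $b$ independently in the same way, and define
$$f=\frac1{\max\{a',b',h\}},\qquad P(a,b)=\mathbb Ef.$$
Then $P$ is a polynomial of degree at most $k$ in each variable.

*Approximation error.* We claim that $|P(a,b)-1/M|\lesssim\Delta/M^2$. If $M<h$, then $0\le P\le1/M$ and $\Delta=\sqrt{hM}\ge M$, so the claim holds.

Suppose that $M\ge h$. Then $h\le\Delta$ and $\Delta^2\le hM$. By (3), $D=\max\{|a'-a|,|b'-b|\}$ satisfies $\mathbb ED\lesssim\Delta$ and $\mathbb ED^3\lesssim\Delta^3$. The difference $|f-1/M|$ is at most $2D/M^2$ when $D\le M/2$, and it is always at most $1/h$. Thus
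$$\left|P(a,b)-\frac1M\right|\lesssim\frac\Delta{M^2}+\frac{\Delta^3}{hM^3}\lesssim\frac\Delta{M^2}.$$
By (2), $\Delta/M^2\lesssim\xi(\tau)/(LM^{3/2})$.

We also need a bound on all of $Q$, with $M$ held fixed. If $w\le M/2$, every possible value of $f$ is within $2w/M^2$ of $1/M$. Otherwise, it is within $\max\{1/h,1/M\}\le2\ell^2/M$. In both cases,
$$\sup_Q|P-1/M|\le R:=4\ell^2\min\{w,M\}/M^2.$$

*The estimator.* Define $g_i$ by $\sum_ig_i(X)z^i/i!=(1+z)^Xe^{-a_0z}$. The expectation of this series is $e^{(a-a_0)z}$. The expected product of its values at $z$ and $z'$ is $e^{(a-a_0)(z+z')+azz'}$. Comparing coefficients gives $\mathbb Eg_i(X)=(a-a_0)^i$ and, for $i\le k$,
$$\mathbb Eg_i(X)^2=\sum_j\binom ij^2j!\,a^j(a-a_0)^{2(i-j)}\le(w^2+ia)^i\le w^{2i}(1+k/\sigma)^k.$$
Define $\tilde g_j(Y)$ in the same way with $b_0$. Expand $P$ in $u=(a-a_0)/w$ and $v=(b-b_0)/w$. Obtain $G_Q$ by replacing each $u^iv^j$ with $g_i(X)\tilde g_j(Y)/w^{i+j}$. Then $\mathbb EG=P(a,b)$, which proves the first bound.

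Apply Theorem 3.2 in each variable, followed by Cauchy's estimate. Each of the $(k+1)^2\le4^k$ coefficients of $P-1/M$ has absolute value at most $36^kR$. The triangle inequality in $L^2$ and (2) give
$$\sqrt{\mathbb E(G-1/M)^2}\le144^k(1+k/\sigma)^kR\le n^{1/4}R.$$
The second bound follows because $\min\{w,M\}^2\le\min\{M^2,M\tau\}$. □

> **Algorithm 2:** Distance estimation for large noise
>
> 1. Draw a batch of rate $m$.
> 2. For each matched $x$, let $I_x=\{t\in[r_x/\alpha,\alpha r_x]:|\sqrt t-\sqrt{X_x}|\le3\sqrt L\}$. Define $J_x$ in the same way from $s_x$ and $Y_x$. If any interval is empty, return $0$.
> 3. Let $Q_x$ be the smallest square that contains $I_x\times J_x$ and has the same lower left corner.
> 4. Draw a second batch of rate $m$, with counts $X'_x,Y'_x$.
> 5. Let $T=\sum_{x\text{ matched}}X_xY_x\,G_{Q_x}(X'_x,Y'_x)$.
> 6. **return** $1-T/m$

The construction of $G_Q$ is explicit. It takes $\operatorname{polylog}(n)$ real arithmetic operations for each matched element.

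**Lemma 4.3.** *If $\eta>0$ and $\Psi(m)\le\min\{1,\eta/20\}$, then Algorithm 2 has error $O(\Psi(m))$ with probability at least $0.9$.*

*Proof.* Write $\Psi=\Psi(m)$, $\lambda=m/n$, and $M_x=\max\{a_x,b_x\}$. All sums range over the elements with $M_x>0$.

Let $T_\star=\sum_xX_xY_x/M_x$. Its mean is $m\psi$, and its variance is
$$\sum_x\frac{a_xb_x(1+a_x+b_x)}{M_x^2}\le n+2m.\tag{4}$$
By Theorem 3.1, with probability at least $1-4n^{-8}>0.999$, every matched $x$ has $(a_x,b_x)\in I_x\times J_x$. Call such a first batch *good*.

*One element.* Fix a good first batch and a matched element, and drop the subscript. The side $w$ of its square satisfies
$$w\le\eta(2+\eta)M,\qquad w\lesssim\sqrt{ML}+L.$$
Recall that $\tau=\min\{w,w^2/M\}$. The first inequality gives $\tau\le9\eta^2M$, by considering $\eta\le1$ and $\eta>1$ separately. The second gives $\tau\lesssim L$, by considering $M\ge L$ and $M<L$ separately. Define
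$$\Phi(t)=\frac{\eta t}{L}\ln\left(1+\frac1\eta\sqrt{\frac Lt}\right).$$
Then
$$\frac{\sqrt M\,\xi(\tau)}L\lesssim\frac{\sqrt M\,\xi(\min\{\eta^2M,L\})}L\lesssim\Phi(M).$$
For the last step, put $y=\sqrt{L/M}/\eta$. Use $\ln(e^2+y^2)\lesssim\ln(1+y)$ if $y\ge1$, and $y\lesssim\ln(1+y)$ if $y<1$.

The second batch of counts is independent of the first batch and its reports. By Lemma 4.2, the conditional bias of $G_Q$ is $O(\Phi(M)/M^2)$, and its conditional variance is $O(\sqrt nL^4\min\{1,L/M\}/M^2)$. Neither bound depends on the reports.

*All elements.* The function $\Phi(t)$ increases and $\Phi(t)/t$ decreases. Hence $\Phi(t)\le(1+t/\lambda)\Phi(\lambda)$. Since $\sum_xM_x\le2m$,
$$\mathbb E\sum_xX_xY_x\frac{\Phi(M_x)}{M_x^2}\le\sum_x\Phi(M_x)\le3n\Phi(\lambda)=3m\Psi.$$
Similarly,
$$\mathbb E\sum_xX_x^2Y_x^2\frac{\min\{1,L/M_x\}}{M_x^2}\le\sum_x(1+M_x)^2\min\{1,L/M_x\}\lesssim L(n+m).$$
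Apply Markov's inequality to these two sums. Apply Chebyshev's inequality to $T$ given the first batch, and to $T_\star$ using (4). Allowing failure probability $0.02$ in each of these four steps, we obtain, with probability at least $0.9$,
$$|T/m-\psi|\lesssim\Psi+\frac{n^{1/4}L^{5/2}\sqrt{n+m}}m\le\Psi+n^{-1/4}L^{5/2}(\lambda^{-1}+\lambda^{-1/2}).\tag{5}$$

Finally, put $y=\sqrt{L/\lambda}/\eta$. The assumption $\Psi\le\eta/20$ says that $1+y\le n^{1/20}$. Therefore
$$\Psi=\frac{\ln(1+y)}{y\sqrt{\lambda L}}\ge\frac1{(1+y)\sqrt{\lambda L}}\ge\frac{n^{-1/20}}{\sqrt{\lambda L}}.$$
Since $\Psi\le1$, this gives $\lambda^{-1}+\lambda^{-1/2}\le2Ln^{1/10}\Psi$. The last term of (5) is thus $O(\Psi)$. □

### 4.2 Lower Bound

We first treat exact samples. As in [10], we use distributions that are flat on overlapping sets.

**Lemma 4.4.** *There is a constant $c>0$ such that for all $n\ge3$ and $m\ge1$, no algorithm with $m$ exact PR-samples distinguishes distance $0$ from distance at least $\min\{1/2,c\sqrt n/m\}$.*

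*Proof.* Let $N=\lfloor(n-1)/3\rfloor$. If $N<100$, use the example of [10, Lemma 4.2]. Put $\mu=1/(10m)$ and $\mathcal D_1=(1-\mu,\mu,0)$, and let $\mathcal D_2$ be either $\mathcal D_1$ or $(1-\mu,0,\mu)$. The laws of the samples are at distance at most $0.1$.

For $N\ge100$, put
$$\mu=\min\left\{\frac1{2N},\frac1{20m}\right\},\qquad\lambda=10m\mu\le\frac12,\qquad D=\min\left\{N,\left\lfloor\frac{\sqrt N}{20\lambda}\right\rfloor\right\}\ge1.$$
Both instances have $N$ common elements of probability $\mu$ and one common element of probability $1-(N+D)\mu$. Instance 0 has $D$ further common elements of probability $\mu$. Instance 1 instead has $D$ private elements of probability $\mu$ in each distribution. Its distance is $D\mu\ge\min\{1/2,\sqrt N/(400m)\}$. The weights are $10m$ times the probabilities.

Classify the small elements as $11$, $10$, $01$, or $00$, according to which of their counts are positive. In both instances, the view is the same randomized function of the sizes of the first three classes.

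Let $p=1-e^{-\lambda}\le\lambda$. The class sizes among the first $N$ elements form a multinomial vector $W$, whose cell probabilities $p_i$ are all at least $p^2$. Couple each additional element of instance 0 with a pair of private elements of instance 1. The class sizes can then be read from $W+E$ and $W+E+Zv$, respectively. Here $(E,Z)$ is independent of $W$, $Z\sim\mathrm{Bin}(D,p^2)$, and $v=\mathbf e_{10}+\mathbf e_{01}-\mathbf e_{11}-\mathbf e_{00}$.

Let $W'$ be the same multinomial with $N+1$ trials. The likelihood ratio of $W+\mathbf e_i$ to $W'$ is $W'_i/((N+1)p_i)$. Its variance is at most $1/(Np^2)$, so $d_{\rm TV}(W+\mathbf e_i,W')\le1/(2p\sqrt N)$. The triangle inequality gives $d_{\rm TV}(W,W+v)\le2/(p\sqrt N)$. The views are therefore at distance at most
$$\mathbb EZ\cdot\frac2{p\sqrt N}\le\frac{2D\lambda}{\sqrt N}\le0.1,$$
and Lemma 3.4 applies. □

For noisy samples, we need priors with equal moments that are also concentrated near zero. This concentration lets one construction cover both small and large $\eta$.

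**Lemma 4.5.** *For every integer $k\ge1$, there are symmetric random variables $Z_0,Z_1\in[-1,1]$ with equal moments up to order $2k$ such that $\mathbb EZ_\iota^2\le1/k^2$ and $\mathbb E|Z_1|-\mathbb E|Z_0|\ge1/(264k)$.*

*Proof.* Give $C[-1,1]$ the norm $\sup_z|f(z)|/(1+k^2z^2)$. Let $\gamma/k$ be the distance from $|z|$ to the polynomials of degree at most $2k$. We show that $\gamma\ge1/264$, and may assume that $\gamma\le1$.

Take an even best approximation $P(z)=P(0)+z^2S(z^2)$. For $|z|\ge1/(2k)$,
$$|S(z^2)|\le\frac{|z|+(2+k^2z^2)/k}{z^2}\le11k.$$
Let $\|S\|$ be the maximum of $|S|$ on $[0,1]$. By Theorem 3.2, $S$ changes by at most $\|S\|/2$ on $[0,1/(4k^2)]$. Hence $\|S\|\le22k$. At $z=1/(44k)$, we get
$$z-3\gamma/k\le P(z)-P(0)\le22kz^2=z/2,$$
so $\gamma\ge1/264$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ that annihilates these polynomials and satisfies $\int(1+k^2z^2)\,d|\nu|=1$ and $\int|z|\,d\nu=\gamma/k$. Its positive and negative parts have equal mass, at most $1/2$. Add the same atom at $0$ to make both parts probability measures, and multiply each resulting variable by a random sign. □

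**Lemma 4.6.** *For all $n\ge3$ and $m\ge1$, the optimal error is $\Omega(\min\{1,\eta,\Psi(m)\})$, even if $\mathcal D_2$ is known to be uniform.*

*Proof.* Assume that $\eta>0$. Fix constants $n_0$ and $c_1\le1$ such that $10/\sqrt{n_0}+50c_1\le10^{-4}$.

If $n<n_0$, put $\delta=\min\{\eta/2,1/(10\sqrt m)\}$. Let $\mathcal D_1$ be either uniform, or uniform with two probabilities changed to $(1\pm\delta)/n$. The report $1/n$ is legal in both cases. The Kullback–Leibler divergence of $m$ samples is at most $2m\delta^2/n\le0.01$. By Pinsker's inequality, the error is $\Omega(\delta/n)$. This suffices because $\Psi(m)\le\sqrt{n_0/m}$.

Now let $n\ge n_0$. Set
$$\lambda=\frac{20m}n,\qquad\delta_0=\min\left\{\frac\eta9,\frac13\sqrt{\frac L\lambda}\right\},\qquad\sigma=9\lambda\delta_0^2,\qquad v=\frac L\sigma\ge1,$$
$$k=\left\lceil\frac{20L}{\ln(ev)}\right\rceil,\qquad\delta=\min\{\delta_0,c_1k\},\qquad g=\frac\delta k.$$
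For instance $\iota$, draw $z_1,\dots,z_n$ independently from the law of $Z_\iota$ in Lemma 4.5. Put
$$U_x=1+\delta z_x+\tfrac12\delta^2z_x^2,\qquad a_x=\lambda U_x,\qquad b_x=\lambda.$$
Every element has first report $(1+\delta)/n$ and second report $1/n$.

*Distance.* By the inequalities of Chebyshev and Markov, the following hold together with probability at least $0.97$. The averages of $z_x$ and $|z_x|$ are within $10/(k\sqrt n)$ of their means, and the average of $z_x^2$ is at most $100/k^2$.

Let $\beta=10g/\sqrt n+50g^2\le10^{-4}g$, and let $\bar U$ be the average of the $U_x$. On this event,
$$|\bar U-1|\le\beta,\qquad\left|\frac1n\sum_x|U_x-1|-\delta\,\mathbb E|Z_\iota|\right|\le\beta.$$
Normalizing $(U_x/n)_x$ moves it by $|\bar U-1|$ in $\ell_1$. So twice the distance to uniform is within $2\beta$ of $\delta\,\mathbb E|Z_\iota|$. The distances in the two cases thus lie in intervals separated by at least $g/600$.

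*Validity.* We have $\max\{1/2,1-\delta\}\le U_x\le(1+\delta)^2$. Hence $U_x$ is within a factor of $1+4\delta$ of $1+\delta$. On the event above, $\bar U$ is within a factor of $1+\min\{\delta,1\}$ of $1$. The reports are therefore correct within a factor of $1+9\delta\le\alpha$, and both total weights are at least $10m$.

*Views.* Put $u=\lambda(1+\delta)^2$. Then $0\le u-a_x\le\lambda\delta(3+\delta)$, so $(u-a_x)^2/u\le\sigma$. Let $p_t$ be the mass function of $\mathrm{Poi}(t)$, and let $P_\iota$ be that of $X_x$ in instance $\iota$. The standard identity $\sum_jp_s(j)p_t(j)/p_u(j)=e^{(s-u)(t-u)/u}$ (see [15] for this method) gives
$$4d_{\rm TV}(P_0,P_1)^2\le\sum_j\frac{(P_1(j)-P_0(j))^2}{p_u(j)}=\sum_i\frac{\big(\mathbb E_1(u-a_x)^i-\mathbb E_0(u-a_x)^i\big)^2}{i!\,u^i}\le\sum_{i>k}\frac{\sigma^i}{i!}.$$
The terms with $i\le k$ vanish because $a_x$ is quadratic in $z_x$. Since $\ln(ev)\le2\sqrt v$, we have $k/(e\sigma)\ge(10/e)\sqrt v\ge\max\{2,\sqrt{ev}\}$. The last sum is thus at most $(e\sigma/k)^k\le n^{-10}$. The views are at distance at most $n^{-4}$, and Lemma 3.4 shows that the error is $\Omega(g)$.

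*The value of $g$.* Recall that $g=\min\{c_1,\delta_0/k\}$. If $\delta_0=\eta/9$, then $v=9y^2/20$ for $y=\sqrt{nL/m}/\eta$. Since $v\ge1$, we have $ev\ge1+y$, and so $\delta_0/k\gtrsim\min\{\eta,\Psi(m)\}$. Otherwise $v=1$, and $\delta_0/k\gtrsim\sqrt{n/(mL)}\ge\Psi(m)$. □

*Proof of Theorem 1.1.* Lemmas 4.4 and 4.6 give the lower bound on the error. Lemma 4.3 gives the upper bound whenever it applies. When it does not, $\min\{\eta,\Psi(m)\}\ge\min\{1,\eta\}/20$. We then use Lemma 4.1 or a constant output, whichever has the smaller error bound.

For $\eta\le\epsilon/3$, the sample complexity follows from Lemmas 4.1 and 4.4. For $\eta\ge C\epsilon$, the solution of $\Psi(m)=t$ is
$$m(t)=\frac n{t^2L}\left(\frac z{e^z-1}\right)^2,\qquad z=\frac{tL}\eta.$$
Since $e^{-z}\le z/(e^z-1)\le e^{-z/2}$, the squared factor lies between $n^{-2t/\eta}$ and $n^{-t/\eta}$. By Lemma 4.3, $O(m(c'\epsilon))$ samples suffice for a small constant $c'$. By Lemma 4.6, more than $m(C'\epsilon)$ are necessary for a large constant $C'$, provided that $C'\epsilon\le\min\{1,\eta\}$. □

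## 5 EQUALITY TESTING

Theorem 1.2 follows from Lemmas 5.1 and 4.4 for small noise, and from Lemma 5.2 for large noise.

### 5.1 Upper Bound

**Lemma 5.1.** *If $\eta\le\epsilon/3$, then $O(\sqrt n/\epsilon)$ samples suffice for Equality Testing.*

*Proof.* Run Algorithm 1 at rate $50\sqrt n/\epsilon$. By Lemma 4.1, its error is at most $\epsilon/3+2\epsilon/15<\epsilon/2$ with probability at least $0.9$. Accept if and only if the output is at most $\epsilon/2$. □

### 5.2 Lower Bound

The construction has four parts. A *source* creates the distance among the lightest elements. *Rungs* pass the resulting excess of collisions upward. *Corrections* restore the frequency of each report. A *background*, common to both instances, hides what remains.

**Lemma 5.2.** *There is a constant $C$ such that for $n\ge3$ and $\bar\eta\ge C\epsilon$, Equality Testing requires the number of samples in (1).*

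*Proof.* Apply Theorem 3.3 with $N=2\lfloor n/2\rfloor$, perturbation $4\epsilon$, $\mathcal D_2$ uniform on $[N]$, and all reports equal to $1/N$. This gives $\Omega(\sqrt n/\epsilon^2)$.

For the second term, set
$$\gamma=\frac{\bar\eta}{10},\quad\rho=e^\gamma,\quad\delta=C_1\epsilon,\quad W_0=\frac{\ln(1/\gamma)}\gamma,\quad S=c_2\left(\frac n{\epsilon^2W_0}\right)^{2/3},\quad t_0=\frac{C_2S}n.$$
We choose $C_1$ and $C_2$ large, then $c_2\le1$ small, and then a constant $K$ large. Taking $C\ge10C_1$ ensures that $\delta\le\gamma\le1/20$.

We show that $m\le S/10$ samples do not suffice. We may assume that $S\ge K\sqrt n/\epsilon^2$, since otherwise the first bound proves the lemma. Then $S\ge K/\gamma^2$. Also $S^{3/2}\le n/\epsilon^2\le S\sqrt n/K$, so $S\le n/K^2$ and $t_0\le1/2$.

*Levels.* Let $t_j=t_0\rho^j$ for $0\le j\le J$, where $J$ is the largest index with $t_J\le1$. Thus $t_J\ge1/2$. Put $d_j=\gamma\rho^{-j/2}$. Call level $j$ *high* if $d_j\le\gamma^2$ and *low* otherwise. Let $\chi_j$ be $1$ on high levels and $0$ on low levels, and put $\zeta_j=\min\{1,d_j/\gamma^2\}$. There are $O(W_0)$ low levels. Summing geometric series gives
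$$\sum_jd_j\gamma^{-\chi_j}\lesssim1,\qquad W:=\sum_j(\zeta_j+\sqrt{t_j})\lesssim W_0.\tag{6}$$

*Types.* A *type* $(a,b;j,j')$ describes an element with weights $a,b$ and reports $t_j/S^*,t_{j'}/S^*$. The normalizer $S^*$ is fixed later. The *class* of this type is $(j,j')$, and its *mirror* is $(b,a;j',j)$.

Let $[u,z;j,j']$ be the sum of unit point masses at $(ue^z,ue^{-z};j,j')$ and at its mirror. Put
$$\langle u,z;j,j'\rangle=[u,z;j,j']-[u,0;j,j'].$$
The *$(i,l)$-moment* of a measure in a class is the integral of $a^ib^l$ over that class. Throughout, $h=i+l\ge1$ and $F=St_0\delta^2$.

We build a mirror-symmetric signed measure $\nu$ as a sum of pieces. In every class, a piece at level $j$ will satisfy
$$|(i,l)\text{-moment}|\le O(1)^hFt_j^{h-2},\quad\text{with an extra factor }\zeta_j\text{ if }h=3.\tag{7}$$

*Source.* The source is $(S/t_0)\langle t_0,\delta;0,0\rangle$, at level $0$. Its moments are $St_0^{h-1}(2\cosh((i-l)\delta)-2)$. They satisfy (7), since $\zeta_0=1$. Denote its $(2,0)$-moment by $F_0$. Then $F_0\asymp F$.

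*Rungs.* For $0\le j<J$, rung $j$ is
$$N_j\Big(\langle t_j,d_j;j+1,j\rangle+\chi_j\rho^{-3}\langle t_{j+1},-d_j;j+1,j\rangle\Big).$$
Its $(i,l)$-moment in class $(j+1,j)$ is
$$\Gamma_j(i,l)=N_jt_j^h\Big(e^z-1+\chi_j\rho^{h-3}(e^{-z}-1)\Big),\qquad z=(i-l)d_j.\tag{8}$$
In class $(j,j+1)$, it is $\Gamma_j(l,i)$. In particular, $\Gamma_j(1,1)=0$, and
$$-\Gamma_j(0,2)=N_jt_j^2(1-e^{-2d_j})(1-\chi_je^{2d_j-\gamma}),$$
$$\Gamma_j(2,0)=N_jt_j^2(1-e^{-2d_j})(e^{2d_j}-\chi_je^{-\gamma}).$$
On high levels, $2d_j\le\gamma/10$, so $1-e^{2d_j-\gamma}\asymp\gamma$. We can therefore define $N_j>0$ and $F_{j+1}$ recursively by
$$-\Gamma_j(0,2)=F_j,\qquad F_{j+1}=\Gamma_j(2,0).\tag{9}$$
The formulas above give $1\le F_{j+1}/F_j\le1+O(d_j\gamma^{-\chi_j})$. By (6),
$$F_j\asymp F,\qquad N_j\asymp\frac F{t_j^2d_j\gamma^{\chi_j}}.\tag{10}$$

For low rungs, (7) follows directly from (8) and (10). For high rungs, the parenthesis in (8) equals
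$$(2\cosh z-2)+(\rho^{h-3}-1)(e^{-z}-1).$$
Hence $|\Gamma_j(i,l)|\le O(1)^hFt_j^{h-2}(d_j/\gamma+|h-3|)$. This implies (7), since $d_j/\gamma\le\zeta_j$.

*Corrections.* For $0\le j\le J$, let $V_j$ be the total $(1,0)$-moment of the source and the rungs over the classes with first index $j$. By (7), $|V_j|\lesssim F/t_j$.

Consider the nodes $\rho^q$ for $0\le q\le1+\chi_j$. Let $\omega_q$ be the Lagrange weights such that $\sum_q\omega_qf(\rho^q)$ is the value at $0$ of the polynomial interpolating $f$ at these nodes. Then $|\omega_q|\lesssim\gamma^{-1-\chi_j}$. Correction $j$ is
$$-\frac{V_j}2\sum_q\frac{\omega_q}{t_j\rho^q}\,[t_j\rho^q,0;j,j].$$
Its $(i,l)$-moment is $-V_jt_j^{h-1}\sum_q\omega_q\rho^{q(h-1)}$. This equals $-V_j$ for $h=1$. It vanishes for $h=2$, and also for $h=3$ on high levels.

In Newton's interpolation formula for $f(v)=v^{h-1}$, the divided differences are bounded by the maxima of $|f|$, $|f'|$, and $|f''|$ on $[1,\rho^2]$. So the sum over $q$ has absolute value $O(1)^h$, and the corrections satisfy (7).

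*Total weight.* Let $\nu$ be the sum of all pieces. The source contributes $O(S)$ to $\int(a+b)\,d|\nu|$. Rung $j$ and correction $j$ together contribute at most a constant times
$$\frac F{t_jd_j\gamma^{\chi_j}}=\frac F{t_0\gamma^2}\,d_j\gamma^{-\chi_j}\le S\,d_j\gamma^{-\chi_j}.$$
The inequality uses $\delta\le\gamma$. By (6), $\int(a+b)\,d|\nu|\lesssim S$.

*The instances.* Put $w_j=(\zeta_j+\sqrt{t_j})/W$. The background is
$$\beta=\sum_{j=0}^J\frac{Sw_j}{t_j}[t_j,0;j,j]+\sum_{j=0}^{J-1}\frac{Sw_j}{t_j}[t_j,0;j+1,j].$$
Let $\mu_0=\beta+\nu^-$ and $\mu_1=\beta+\nu^+$, where $\nu^+$ and $\nu^-$ are the positive and negative parts of $\nu$. Both measures are mirror-symmetric, and $2S\le\int a\,d\mu_\iota\lesssim S$. Every weight is within a factor of $\rho^2$ of the $t_j$ in its own report. In particular, all weights lie in $[t_0/2,2]$.

Instance $\iota$ has, independently for each type, a Poisson number of elements with mean $e^{a+b}\mu_\iota(\text{type})$. All negative mass of $\nu$ lies on types with $a=b$. So the two distributions in instance 0 are equal.

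*Views.* By Poisson thinning, the numbers of elements with different signatures are independent Poisson variables. For a signature $o$ with counts $(i,l)$, the mean is
$$\lambda_\iota(o)=\frac1{i!\,l!}\int a^ib^l\,d\mu_\iota,$$
where the integral is over the classes that agree with the visible reports. Let $\Delta(o)=\lambda_1(o)-\lambda_0(o)$, and let $\beta(o)$ be the contribution of the background to either mean.

Assign to $o$ the smallest visible report index $j$. At most three signatures share a triple $(i,l,j)$, and
$$\beta(o)\ge\frac{Sw_jt_j^{h-1}}{i!\,l!}.$$
Only pieces at levels $j-1$ and $j$ contribute to $\Delta(o)$. Thus $i!\,l!\,|\Delta(o)|$ obeys (7).

The lowest orders cancel. For $h=1$, the corrections give $\Delta(o)=0$. All $(1,1)$-moments vanish. For counts $(2,0)$ and $(0,2)$, equation (9) gives $\Delta(o)=0$ unless $j=J$.

We now sum over signatures, using $\sum_{i+l=h}1/(i!\,l!)=2^h/h!$, $t_j\le1$, and $t_J\ge1/2$. At level $j$, order $h=3$ contributes the term $\zeta_j^2$ below, and the other orders contribute the term $t_j$:
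$$\Sigma:=\sum_o\frac{\Delta(o)^2}{\beta(o)}\lesssim\frac{F^2}S\sum_j\frac{\zeta_j^2+t_j}{w_j}\le\frac{F^2W^2}S\lesssim C_1^4C_2^2\,\frac{S^3\epsilon^4W_0^2}{n^2}=C_1^4C_2^2c_2^3.$$
Choose $c_2$ so that $\Sigma\le0.01$. The Hellinger bound for independent Poisson variables gives
$$d_{\rm TV}(\text{views})^2\le\sum_o\Big(\sqrt{\lambda_1(o)}-\sqrt{\lambda_0(o)}\Big)^2\le\Sigma\le0.01.$$

*Validity.* The expected number of elements is $O(S/t_0)=O(n/C_2)$. For large $C_2$, there are at most $n$ elements with probability at least $0.99$.

By symmetry, the total weights $A$ and $B$ in instance $\iota$ have the same mean $S_\iota=\sum_oi\lambda_\iota(o)$, and $2S\le S_\iota\lesssim S$. Their variances are $O(S)$, since the weights are bounded. By Cauchy–Schwarz,
$$|S_1-S_0|\le\Big(\Sigma\cdot\sum_oi^2\beta(o)\Big)^{1/2}\lesssim\sqrt S,$$
where we used $\sum_oi^2\beta(o)=\int(a+a^2)e^{a+b}\,d\beta\lesssim S$.

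Set $S^*=S_0$. Since $S\ge K/\gamma^2$, Chebyshev's inequality shows that in either instance, $A$ and $B$ are both within a factor of $\rho$ of $S^*$ with probability at least $0.99$. Then $A,B\ge S\ge10m$, and every report is correct within a factor of $\rho^3\le1+\bar\eta$.

*Distance.* In instance 1, the number of elements of each of the two source types with $a\ne b$ is Poisson with mean at least $S/t_0\ge K$. With probability at least $0.99$, both numbers are at least $S/(2t_0)$.

Suppose that $A\le B$; the other case is symmetric. Each element with weights $(t_0e^\delta,t_0e^{-\delta})$ has $a/A-b/B\ge2\delta t_0/B$. The distance is therefore at least $\delta S/B=\Omega(\delta)$, which exceeds $\epsilon$ for large $C_1$. Lemma 3.4 completes the proof. □

## 6 DISTANCE TO A KNOWN DISTRIBUTION

Theorem 1.3 follows from Lemma 6.1 for the upper bound, and from Lemmas 4.6 and 6.2 for the lower bound.

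### 6.1 Upper Bound

**Lemma 6.1.** *The error stated in Theorem 1.3 is attainable.*

*Proof.* We can generate exact PR-samples from $\mathcal D_2$ ourselves. If Lemma 4.3 applies, Algorithm 2 has error $O(\Psi(m))$, as required.

Otherwise, $\min\{\eta,\Psi(m)\}\ge\min\{1,\eta\}/20$. For $\eta\ge1$, a constant output suffices. For $\eta<1$, Algorithm 1 has error $O(\eta+\sqrt n/m)$. In addition, Lemma 5.1 of [10] states that $O(1/\epsilon^2)$ $(1+\epsilon/3)$-PR-samples give error $\epsilon$, and its proof allows arbitrary legal reports. This yields error $O(\eta+1/\sqrt m)$. We use the algorithm with the smaller bound. □

### 6.2 Lower Bound

**Lemma 6.2.** *For all $n\ge3$ and $m\ge1$, the optimal error is $\Omega(\sqrt{\min\{n,m\}}/m)$, even with exact PR-samples.*

*Proof.* Put $N=\min\{\lfloor(n-1)/2\rfloor,m\}$ and $\mu=1/(200m)$. Both distributions give probability $1-N\mu$ to $n$. The known distribution gives probability $\mu$ to each $j\in[N]$. For each such $j$, the unknown distribution gives probability $\mu$ to either $j$ or $N+j$, according to an independent fair coin. The distance is $\mu$ times the number of coins that choose $N+j$.

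In expectation, $m$ samples reveal at most $N/200$ coins. So with probability at least $0.99$, the number $N'$ of unrevealed coins is at least $N/2$. Given the samples, these coins are independent and fair.

Every atom of $\mathrm{Bin}(N',1/2)$ is at most $\min\{1/2,1/\sqrt{N'}\}$. An interval of length $\sqrt{N'}/10$ therefore has probability at most $0.6$. Hence any algorithm has error at most $\mu\sqrt{N/2}/20$ with probability at most $0.61<2/3$. □
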